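# Generalized Gibbs ensemble of the Ablowitz–Ladik lattice, determinantal identities and the law of the field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the defocusing Ablowitz–Ladik lattice in infinite volume, distributed according to a Generalized Gibbs ensemble with parameter $\beta>0$ and a trigonometric polynomial potential. Its mapping to the Circular $\beta$-ensemble at high temperature is known to give the averages of the conserved quantities. We show that it also gives the law of the field $\alpha_j$ itself. The $n$-th Legendre moment of $|\alpha_j|^2$ is an $n\times n$ determinant built from the inverse of $|\partial_\theta|+2\pi\beta\mu_{HT}$, where $\mu_{HT}$ is the equilibrium density of the log-gas. Averages of ratios of a Weyl function of the Lax matrix are also determinants. Together with a coin-tossing rule, they determine the joint law of all the $\alpha_j$.

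## 1. Introduction

The defocusing Ablowitz–Ladik (AL) lattice [AL] is, after removal of a uniform phase, the system
$$i\dot\alpha_j=-\rho_j^2(\alpha_{j+1}+\alpha_{j-1}),\qquad \rho_j^2=1-|\alpha_j|^2,\qquad \alpha_j\in\mathbb D=\{|z|<1\}.$$
For $N$-periodic sequences it is Hamiltonian for the bracket
$$\{F,G\}=i\sum_{j=1}^N\rho_j^2\big(\partial_{\bar\alpha_j}F\,\partial_{\alpha_j}G-\partial_{\alpha_j}F\,\partial_{\bar\alpha_j}G\big).$$

**Integrability.** Let $\Xi_j=\begin{pmatrix}\bar\alpha_j&\rho_j\\ \rho_j&-\alpha_j\end{pmatrix}$ act on the coordinates $j,j+1$ modulo $2N$. The Lax matrix is the periodic CMV matrix
$$\mathcal E=\Big(\bigoplus_{j\text{ odd}}\Xi_j\Big)\Big(\bigoplus_{j\text{ even}}\Xi_j\Big).$$
The quantities $K^{(0)}=\prod_{j=1}^N\rho_j^2$ and $K^{(m)}=\frac12\operatorname{Tr}\mathcal E^m$, $1\le m<N$, together with their conjugates, are conserved and in involution [Ne], [Si, Ch. 11].

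**Generalized Gibbs ensemble.** Let $\beta>0$ and let $V$ be a real trigonometric polynomial on the unit circle $\mathbb T$. The Generalized Gibbs ensemble (GGE) is
$$\frac1{Z_N}\,e^{-\operatorname{Tr}V(\mathcal E)}\prod_{j=1}^N(1-|\alpha_j|^2)^{\beta-1}d^2\alpha_j. \tag{1.1}$$
The interaction has finite range, so (1.1) converges to a probability measure $\mathbb P$ on $\mathbb D^{\mathbb Z}$. We write $\mathbb E$ for its expectation.

Grava and Mazzuca [GM], and independently Spohn [Sp], related (1.1) to the Killip–Nenciu ensemble [KN] at high temperature. They found that the density of states of $\mathcal E$ is
$$\nu=\partial_\beta(\beta\mu_{HT}), \tag{1.2}$$
where $\mu_{HT}$ is the equilibrium measure of the log-gas. Mazzuca and Memin [MM, Theorem 1.5] proved (1.2) for all continuous $V$. For $V=\eta\cos\theta$ with $\eta$ small, [GM] expresses $\mu_{HT}$ through a double confluent Heun equation. The averaged currents were obtained in [Sp, Cu].

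These results concern conservation laws. We ask whether the log-gas also gives the distribution of $\alpha_j$. This is not obvious, since already $\sum_j|\alpha_j|^2$ is not a function of the eigenvalues. The transfer operator does give this distribution, but it acts on functions of $\deg V$ complex variables. We show that one linear equation on the circle is enough, whatever the degree of $V$.

The closest result known to us concerns the continuum nonlinear Schrödinger equation. Del Vecchio Del Vecchio, Bastianello, De Luca and Mussardo [DBDM] derived the one-point law of $|\psi|^2$ in a GGE. Their derivation is a non-rigorous semiclassical limit of a Lieb–Liniger formula [BPC], which in turn rests on the Negro–Smirnov formula [NS]. Theorem 2.1 is a lattice counterpart with a proof, and Theorem 2.2 goes beyond one-point functions.

Determinantal formulas for local observables are familiar from the fermionic basis of the XXZ chain [JMS] and from its classical version for finite-gap tori [BBS, NaS]. We use neither theory. Our starting point is Zamolodchikov's factorization of the $2\times2$ determinant of two conserved currents [Za], which we apply to $n$ currents and $n$ commuting flows.

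## 2. Statement of the results

Write $\zeta=e^{i\theta}$ and $e_k=\zeta^k$. Let $\mu_{HT}(\theta)d\theta$ be the probability measure that minimizes
$$2\int V\mu\,d\theta-\beta\iint\log|e^{i\theta}-e^{i\phi}|\,\mu(\theta)\mu(\phi)\,d\theta\, d\phi+\int\mu\log\mu\,d\theta .$$
It is unique, smooth and positive [HL]. Define $|\partial|$ by $|\partial|e_k=|k|e_k$, and set
$$\sigma=2\pi\beta\mu_{HT},\qquad \mathcal G=(|\partial|+\sigma)^{-1},\qquad G_{kl}=\int\bar e_k\,\mathcal Ge_l\,\frac{d\theta}{2\pi}.$$

**Theorem 2.1 (First main theorem).** *Let $\beta>0$, let $V$ be a real trigonometric polynomial, and let $P_n$ be the Legendre polynomials. For every $n\ge1$,*
$$\mathbb E\big[P_n(2|\alpha_0|^2-1)\big]=\det\big(2l\,G_{kl}-\delta_{kl}\big)_{k,l=1}^n, \tag{2.1}$$
$$\mathbb E\Big[\prod_{j=1}^n(1-|\alpha_j|^2)^j\Big]=\det\big(\delta_{kl}-l\,G_{kl}\big)_{k,l=1}^n. \tag{2.2}$$

The phase of $\alpha_0$ is uniform and independent of its modulus, so (2.1) gives the whole law of $\alpha_0$. The first two cases are
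$$\mathbb E|\alpha_0|^2=G_{11},\qquad \mathbb E|\alpha_0|^4=\tfrac23(G_{11}-G_{22})+\tfrac43\big(G_{11}G_{22}-|G_{12}|^2\big).$$
For $V=0$ one has $G_{kl}=\delta_{kl}/(|k|+\beta)$, and (2.1) reduces to the classical integral
$$\int_0^1\beta(1-y)^{\beta-1}P_n(2y-1)\,dy=\prod_{k=1}^n\frac{k-\beta}{k+\beta}.$$

*Remark.* Differentiating the Euler–Lagrange equation (B.1) shows that a variation $\delta V$ produces
$$\delta\sigma=-2\big(|\partial|-|\partial|\mathcal G|\partial|\big)\delta V.$$
So the entries in (2.1) and (2.2) are given by second derivatives of the free energy of the log-gas.

For $V=\eta\cos\theta$ with $\eta\neq0$, let $\lambda=\int\cos\theta\,\mu_{HT}\,d\theta$. This is the accessory parameter of the Heun equation in [GM]. Take $\delta V=\cos\theta$, and then $\delta V=\sin\theta$, which is an infinitesimal rotation. This gives
$$\mathbb E|\alpha_0|^2=1+\frac\beta2\Big(\partial_\eta\lambda+\frac\lambda\eta\Big).$$

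*Remark.* The Cauchy–Schwarz inequality gives $G_{kk}\ge1/(k+\beta)$ for $k\ge1$. Hence $\mathbb E|\alpha_0|^2\ge1/(1+\beta)$ for every $V$, with equality only when $V$ is constant.

To describe all sites at once we use the Schur functions of the two half-lines [Si]. They are the analytic maps $f_j,s_j:\mathbb D\to\overline{\mathbb D}$ determined by
$$f_j=\frac{\alpha_j+zf_{j+1}}{1+\bar\alpha_jzf_{j+1}},\qquad s_{j+1}=z\,\frac{s_j-\bar\alpha_j}{1-\alpha_js_j}. \tag{2.3}$$
The pair $(s,f)=(s_0,f_0)$ determines $\alpha$ by the Schur algorithm. Put
$$F_-=\frac{1+s}{1-s},\qquad F_+=\frac{1+f}{1-f},\qquad H=\frac{F_-+F_+}2=\frac{1-sf}{(1-s)(1-f)}.$$
With $z^*=1/\bar z$, extend these three functions to $|z|>1$ by the rule $H(z^*)=-\overline{H(z)}$. Let $\varepsilon(z)=1$ for $|z|<1$ and $\varepsilon(z)=-1$ for $|z|>1$, and define
$$\mathcal S[h](z)=\int\frac{\zeta+z}{\zeta-z}\,h(\zeta)\frac{d\theta}{2\pi},\qquad \chi_w(z)=\frac w{z-w},$$
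$$\Omega(z,w)=\chi_w(z)-\varepsilon(z)\,\mathcal S\big[\mathcal G(\sigma\chi_w)\big](z).$$

Let $M_\pm$ be the Herglotz measures of $F_\pm$, so that $M_-(\mathbb T)=1$. Since $H(0)=(1-\alpha_0)^{-1}$, rotation invariance shows that $d\mathbb Q=\operatorname{Re}H(0)\,d\mathbb P$ is a probability measure. Set
$$\widehat H=\frac H{\operatorname{Re}H(0)},\qquad \mathfrak m_\pm=\frac{M_\pm}{2\operatorname{Re}H(0)}.$$
Then $\mathfrak m=\mathfrak m_-+\mathfrak m_+$ is the Herglotz measure of $\widehat H$.

**Theorem 2.2 (Second main theorem).** *Let $\beta$ and $V$ be as in Theorem 2.1.*

*(a) For distinct points $z_0,\dots,z_n,w_1,\dots,w_n\in\mathbb C\setminus(\mathbb T\cup\{0\})$,*
$$\mathbb E\left[\frac{H(z_0)H(z_1)\cdots H(z_n)}{H(w_1)\cdots H(w_n)}\right]=\frac{\det\big(\varepsilon(z_k),\,\Omega(z_k,w_1),\dots,\Omega(z_k,w_n)\big)_{k=0}^n}{\det\big(1,\,\chi_{w_1}(z_k),\dots,\chi_{w_n}(z_k)\big)_{k=0}^n}. \tag{2.4}$$
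*These identities determine the law of $\widehat H$ under $\mathbb Q$.*

*(b) Under $\mathbb Q$, and conditionally on $\widehat H$, the measure $\mathfrak m_-$ consists of one half of the continuous part of $\mathfrak m$, together with each atom of $\mathfrak m$ kept independently with probability $\frac12$.*

Parts (a) and (b) determine $\mathbb P$. Indeed,
$$M_-=\frac{\mathfrak m_-}{\mathfrak m_-(\mathbb T)},\qquad H=\frac{\widehat H}{2\mathfrak m_-(\mathbb T)},\qquad d\mathbb P=2\mathfrak m_-(\mathbb T)\,d\mathbb Q,$$
and $M_-$ and $H$ give $F_\pm$, hence $\alpha$. We do not claim a closed formula for each multi-site moment. The coins in (b) play the role of the uniformly distributed signs of the Dirichlet eigenvalues on a finite-gap torus [FFM].

The paper is organized as follows. Section 3 constructs the currents of the AL hierarchy and proves that their determinants factorize. Section 4 proves (2.4) and Theorem 2.1, and Section 5 completes the proof of Theorem 2.2. The zero-curvature computation and the evaluation of the mean currents are deferred to the appendices.

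## 3. Currents of the Ablowitz–Ladik hierarchy

We use the following standard consequences of the Perron–Frobenius theorem for the transfer operator (see [GM, Appendix A]). The measure $\mathbb P$ is invariant and ergodic under the shift $\tau$, and $\ell:=-\mathbb E\log\rho_0^2$ is finite. The free energy $F_{AL}=-\lim N^{-1}\log Z_N$ is smooth in $\beta$ and in the coefficients of $V$, with
$$\partial_\beta F_{AL}=\ell,\qquad \partial_tF_{AL}(V+tg,\beta)\big|_{t=0}=2\int g\,d\nu. \tag{3.1}$$

Call a continuous function on $\overline{\mathbb D}^{\mathbb Z}$ *regular* if its first partial derivatives are continuous and have summable sup norms. The maps $s_j\mapsto s_{j+1}$ and $zf_{j+1}\mapsto zf_j$ contract the hyperbolic metric by a factor $|z|$, and their values lie in the disc of radius $|z|$. Hence $s_j(z)$ and $f_j(z)$ are regular.

Put
$$T_j(z)=\begin{pmatrix}z&-z\bar\alpha_j\\-\alpha_j&1\end{pmatrix},\qquad\psi_j^-=\binom{s_j}1,\qquad\psi_j^+=\binom1{f_j}.$$
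The recursions (2.3) read
$$T_j\psi_j^\pm=\gamma_j^\pm\psi_{j+1}^\pm,\qquad\gamma_j^-=1-\alpha_js_j,\qquad\gamma_j^+=z(1-\bar\alpha_jf_j).$$
With $\mathsf P=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ one has $\mathsf P\,\overline{T_j(z^*)}\,\mathsf P=T_j(z)/z$. For $|z|>1$ we therefore set $\psi_j^\pm(z)=\mathsf P\,\overline{\psi_j^\pm(z^*)}$.

Let $\Pi_j(w)$ be the projection onto $\psi_j^-(w)$ along $\psi_j^+(w)$. For $|w|<1$,
$$\Pi_j=\begin{pmatrix}p_j&a_j\\b_j&q_j\end{pmatrix}=\frac1{1-s_jf_j}\begin{pmatrix}-s_jf_j&s_j\\-f_j&1\end{pmatrix},$$
and $\Pi_j(w)=\mathsf P\,\overline{\Pi_j(w^*)}\,\mathsf P$ for $|w|>1$. The index $j=0$ will be omitted.

For $w\notin\mathbb T$ define a complex vector field $D_w$ and a matrix $L_w$, with all entries of $\Pi_j$ evaluated at $w$:
$$D_w\alpha_j=-(b_j+\alpha_jq_j),\qquad D_w\bar\alpha_j=a_j+\bar\alpha_jp_j,$$
$$L_{w,j}(z)=\chi_w(z)\Pi_j(w)+\begin{pmatrix}0&a_j\\0&-p_j\end{pmatrix}.$$
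Substitution gives the symmetries
$$D_w=-\overline{D_{w^*}},\qquad \mathsf P\,\overline{L_{w^*}(z^*)}\,\mathsf P=-L_w(z)-I. \tag{3.2}$$

We have $\chi_w=\sum_{k\ge1}w^ke_{-k}$ near $w=0$ and $\chi_w=-\sum_{k\ge0}w^{-k}e_k$ near $w=\infty$. We define $D_g$ and $L_g$ for Laurent polynomials $g$, linearly in $g$, by requiring the same expansions for $D_w$ and $L_w$. For the constant function this gives $D_{e_0}=0$ and $L_{e_0}=I$.

Let $J$ generate the rotation $\alpha\mapsto e^{it}\alpha$, and set $L_J=\operatorname{diag}(-i,0)$. Let $\mathfrak h$ be the real span of $J$ and of the fields $D_g$ with $g$ real on $\mathbb T$ and of mean zero.

The next lemma is a form of the matrix-resolvent Lax pair (compare [CY]). It is proved in Appendix A.

**Lemma 3.1.** *On sequences of period $N>m\geq 1$, one has $D_{e_m}=\frac im\{\cdot,K^{(m)}\}$, and $D_{e_{-m}}$ is its conjugate. For $X\in\mathfrak h$ and for $X=D_w$,*
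$$XT_j=L_{X,j+1}T_j-T_jL_{X,j}. \tag{3.3}$$

The components $D_g\alpha_j$ are thus polynomials of finite range divisible by $\rho_j^2$. So each $X\in\mathfrak h$ generates a continuous flow $\Phi_t^X$ on $\overline{\mathbb D}^{\mathbb Z}$ that preserves $\mathbb D^{\mathbb Z}$. On periodic sequences these flows commute and preserve (1.1). By density and by passage to the limit, they commute everywhere and preserve $\mathbb P$. In particular $\mathbb E[XF]=\mathbb E[D_wF]=0$ for regular $F$.

**Definition 3.2.** A *current* is a linear map $X\mapsto\omega_X$ from $\mathfrak h$ to regular functions such that
$$X\omega_Y=Y\omega_X,\qquad \omega_X\circ\tau-\omega_X=X\varphi\quad\text{on }\mathbb D^{\mathbb Z},$$
where $\varphi$ is measurable, differentiable along the flows, and independent of $X$. We extend $\omega$ complex linearly, and write $\omega_g$ and $\omega_w$ for its values on $D_g$ and $D_w$.

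**Lemma 3.3.** *For $0<|z|<1$ let $A_X^-=(L_X\psi^-)_2$ and $A_X^+=(L_X\psi^+)_1$. Then*
$$X\psi^\pm=L_X\psi^\pm-A_X^\pm\psi^\pm, \tag{3.4}$$
*and $A^\pm(z)$ are currents.*

*Proof.* Let $\delta_j=\det\big(\psi_j^\pm,(X-L_{X,j})\psi_j^\pm\big)$, which is bounded in $j$. By (3.3),
$$\delta_{j+1}=\frac{\det T_j}{(\gamma_j^\pm)^2}\,\delta_j.$$
The factor is $\partial s_{j+1}/\partial s_j$ for $\psi^-$ and $\partial f_{j+1}/\partial f_j$ for $\psi^+$. The contraction property, used forwards for $\psi^-$ and backwards for $\psi^+$, gives $\delta_j=0$. This proves (3.4).

Differentiating $T_0\psi_0^\pm=\gamma_0^\pm\psi_1^\pm$ now gives $A_X^\pm\circ\tau-A_X^\pm=X\log\gamma_0^\pm$. Since the flows commute, the continuous function $XA_Y^\pm-YA_X^\pm$ is shift invariant. The shift has a dense orbit, so this function is constant. It vanishes at $\alpha=0$, where all the vector fields vanish. ∎

**Lemma 3.4.** *For currents $\omega^1,\dots,\omega^n$ and fields $X_1,\dots,X_n$ in the complexification of $\mathfrak h$,*
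$$\mathbb E\det\big(\omega^k_{X_l}\big)=\det\big(\mathbb E\,\omega^k_{X_l}\big).$$

*Proof.* By multilinearity we may take everything real. For a current $\omega$, the Birkhoff limit of $T^{-1}\int_0^T\omega_X\circ\Phi_t^X\,dt$ is shift invariant, because $(\varphi\circ\Phi_T^X-\varphi)/T\to0$ in probability. By ergodicity of the shift,
$$\frac1T\int_0^T\omega_X\circ\Phi_t^X\,dt\longrightarrow\mathbb E\,\omega_X\qquad\text{almost surely and in }L^1. \tag{3.5}$$

Let $\Phi_x$, $x\in\mathbb R^n$, be the time-one map of $\sum_l x_lX_l$. Since $X\omega_Y=Y\omega_X$, there is a map $u:\mathbb R^n\to\mathbb R^n$ with $u(0)=0$ and $\partial_lu^k=\omega^k_{X_l}\circ\Phi_x$.

The maps $x\mapsto u(Tx)/T$ are uniformly Lipschitz. By (3.5) they converge almost surely at all rational points, and hence uniformly on $[0,1]^n$. The limit is the linear map with matrix $(\mathbb E\,\omega^k_{X_l})$.

Jacobian determinants converge weak-$*$ under uniform convergence of uniformly Lipschitz maps [Ba]. So the average of $\det(\omega^k_{X_l})\circ\Phi_x$ over $[0,T]^n$ tends to $\det(\mathbb E\,\omega^k_{X_l})$. Taking expectations proves the lemma. ∎

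For the currents used below, the lemma extends to $X_l=D_{w_l}$ by analytic continuation from $w_l=0$ and $w_l=\infty$.

It remains to compute the means. For the AL flow itself, the next proposition is the current formula of generalized hydrodynamics [Sp, Cu]. We need it for every flow, and prove it in Appendix B.

**Proposition 3.5.** *For every Laurent polynomial $g$ and $0<|z|<1$,*
$$\mathbb E\big[A_g^--A_g^+\big](z)=g(z)-\mathcal S[\mathcal G(\sigma g)](z)-ic_g,$$
$$\mathbb E\big[A_g^-+A_g^+\big](z)=g(z)+c'_g.$$
*The constants $c_g,c_g'$ are linear in $g$, and $c_g$ is real when $g$ is real on $\mathbb T$.*

Since $\mathcal G\sigma=1-\mathcal G|\partial|$, the coefficient of $z^k$ in $\mathcal S[\mathcal G(\sigma e_l)]$, for $k,l\ge1$, is
$$2(\delta_{kl}-l\,G_{kl}). \tag{3.6}$$

## 4. Proof of Theorem 2.1

We first prove (2.4). The idea is to add a total derivative to $A^--A^+$, so that the determinant in Lemma 3.4 becomes a Cauchy determinant at every point of phase space.

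**Proof of (2.4).** Let $0<|z|<r<1$, $v_r=(r,1)^T$ and $v_r^\perp=(-1,r)$. The current
$$\omega_X^r(z)=A_X^--A_X^++X\log\frac{r-s}{1-rf}$$
has the same mean as $A_X^--A_X^+$. By (3.4) and a $2\times2$ determinant computation,
$$\omega_X^r(z)=\frac{v_r^\perp L_X\psi^-}{v_r^\perp\psi^-}-\frac{v_r^\perp L_X\psi^+}{v_r^\perp\psi^+}=\big(v_r^\perp L_X(z)v_r\big)H_r(z),\qquad H_r=\frac{1-sf}{(r-s)(1-rf)}.$$
For $|z|>1$ and $X\in\mathfrak h$ we set $\omega_X^r(z)=\overline{\omega_X^r(z^*)}$ and $H_r(z)=-\overline{H_r(z^*)}$.

One checks that $v_1^\perp\Pi(w)v_1=1/H(w)$. Using (3.2) when $|z|>1$, we obtain on both sides of the circle
$$\omega_J^r(z)=irH_r(z),\qquad \omega_w^r(z)=H_r(z)\Big(\frac{\chi_w(z)}{H(w)}-p(w)-a(w)+O(1-r)\Big). \tag{4.1}$$
The error is uniform in $\alpha$. Since $A_J^-=0$ and $A_J^+=-i$, Proposition 3.5 gives
$$\mathbb E\,\omega_J^r(z)=i\varepsilon(z),\qquad \mathbb E\,\omega_w^r(z)=\Omega(z,w)-i\varepsilon(z)c_{\chi_w}.$$

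Apply Lemma 3.4 to the currents $\omega^r(z_0),\dots,\omega^r(z_n)$ and the fields $J,D_{w_1},\dots,D_{w_n}$. Column operations with the first column remove the terms $p+a$ on one side and $c_{\chi_w}$ on the other. The determinant of the means is therefore $i$ times the numerator in (2.4). As $r\to1$, the random determinant tends to
$$i\,\frac{\prod_kH(z_k)}{\prod_lH(w_l)}\,\det\big(1,\chi_{w_1}(z_k),\dots,\chi_{w_n}(z_k)\big).$$

To pass to the limit, put $S=|H(0)|=|1-\alpha_0|^{-1}$. By (2.3), $|1-f(z)|$ is comparable to $|1-\alpha_0|$. Also $|1-rf|\ge\max(1-r,\,r|1-f|)$. Hence, for $r$ near $1$ and locally uniformly in $z\notin\mathbb T$,
$$C^{-1}S\le|H(z)|\le CS,\qquad |H_r(z)|\le C\min\big(S,(1-r)^{-1}\big). \tag{4.2}$$
After the column operations, the first column is $O(S)$ and the other columns are bounded. Averaging over the phase of $\alpha_0$ gives $\mathbb ES\le C(1+\ell)<\infty$. Dominated convergence now yields (2.4). ∎

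**Proof of (2.1).** Let all $z_k\to0$ and all $w_l\to\infty$ in (2.4). By (4.2), the left-hand side tends to
$$(-1)^n\,\mathbb E\frac{(1-\bar\alpha_0)^n}{(1-\alpha_0)^{n+1}}=(-1)^n\,\mathbb E\sum_{k=0}^n(-1)^k\binom nk\binom{n+k}k|\alpha_0|^{2k}=\mathbb E\,P_n(2|\alpha_0|^2-1).$$
The first equality is the average over the phase of $\alpha_0$.

On the right-hand side, divide both determinants by the Vandermonde determinants of the $z_k$ and of the $1/w_l$. The first column consists of ones. So the limit is the ratio of the determinants of the Taylor coefficients of $z^kw^{-l}$, $1\le k,l\le n$.

For $\chi_w(z)$ these coefficients are $-\delta_{kl}$. By (3.6), for $\Omega(z,w)$ they are $-(2l\,G_{kl}-\delta_{kl})$. This proves (2.1). ∎

**Proof of (2.2).** Let $\tilde s_j=s_j/z$, and for $z,v\in\mathbb D$ put
$$\mathcal K_j(z,v)=\frac{1-\tilde s_j(z)\overline{\tilde s_j(v)}}{1-z\bar v}.$$
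For $w=v^*$, the definition of $A^-$ gives
$$\sum_{l\ge1}\bar v^{\,l}\big(z^l-A^-_{e_l}(z)\big)=A_w^-(z)-\chi_w(z)=z\bar v\;\overline{q(v)}\;\mathcal K_0(z,v).$$
The recursion (2.3) gives
$$\mathcal K_{j+1}(z,v)=\rho_j^2\,\frac{1+z\bar v\,\mathcal K_j(z,v)}{\gamma_j^-(z)\,\overline{\gamma_j^-(v)}}.$$

The power series $q$ and $\gamma_j^-$ have constant term $1$. Multiplying a kernel by them does not change the leading principal minors of its matrix of Taylor coefficients. Hence the $n$-th minor of $\mathcal K_{j+1}$ is $\rho_j^{2n}$ times the $(n-1)$-th minor of $\mathcal K_j$.

Let $\omega^k_g$ be the coefficient of $z^k$ in $g(z)-A_g^-(z)$, and let $\omega_J^k=0$. Each $\omega^k$ is a current, and we have just shown that
$$\det\big(\omega^k_{e_l}\big)_{k,l=1}^n=\rho_{-1}^{2n}\rho_{-2}^{2(n-1)}\cdots\rho_{-n}^2.$$
By Proposition 3.5 and (3.6), $\mathbb E\,\omega^k_{e_l}=\delta_{kl}-l\,G_{kl}$. Lemma 3.4 and shift invariance give (2.2). ∎

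## 5. Proof of Theorem 2.2

Formula (2.4) was proved above. The ratios $H(z)/H(w)$ are bounded by (4.2), and they form a family closed under conjugation. By continuity, (2.4) gives all their joint moments under the finite complex measure $H(0)\,d\mathbb P$. It therefore determines this measure, and its real part $\mathbb Q$, on the $\sigma$-algebra generated by the ratios. This is also the $\sigma$-algebra of $\widehat H$, since $2\operatorname{Re}H(0)=H(0)-H(\infty)$. Part (a) follows.

For part (b) we derive a recursion for the conditional moments of $M_--M_+$. Let $\xi\in[-\frac\pi2,\frac\pi2]$ be the boundary value of $\arg H$ from inside the disc. This is a Krein function, as in [GS]. Then
$$\varepsilon H=S\exp\big(i\,\mathcal S[\xi]\big),$$
so $\xi$, $H/S$ and $\widehat H$ determine one another. Put $B=(F_--F_+)/2$.

**Lemma 5.1.** *Let $X_w$ be the derivation defined by*
$$X_w\log H(z)=\chi_w(z)\big(B(w)-B(z)\big),$$
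$$X_wB(z)=-\tfrac12\chi_w(z)\Big[\big(B(z)-B(w)\big)^2+H(z)^2-H(w)^2\Big].$$
*Let $\Psi$ be a polynomial in the quantities $(B(z)-B(z'))/S$, in their contour integrals off $\mathbb T$, and in the variables $\exp\int t\xi\,d\theta$ with $t$ a trigonometric polynomial. Then*
$$\mathbb E\big[X_w\Psi-wB'(w)\Psi\big]=0. \tag{5.1}$$

*Proof.* Represent the line $\mathbb C\psi^\pm(z)$ by the vector $(m^\pm-1,m^\pm)^T$. Then $H=m^--m^+$ and $B=m^-+m^+-1$. By (3.4), and by (3.2) for $|z|>1$, both functions $m=m^\pm(z)$ satisfy
$$Jm=-im(m-1),\qquad D_wm=D_w^0m+i(p+a)Jm+am,$$
where $p,a$ are evaluated at $w$ and
$$D_w^0m=-\chi_w(z)\,\frac{(m-m^-(w))(m-m^+(w))}{H(w)}.$$
Taking the difference and the sum of these equations shows that $X_w=H(w)D_w^0$.

Write $S=(-H(0)H(\infty))^{1/2}$, and express $\int t\xi\,d\theta$ as a contour integral of $\log\varepsilon H$. Then $F=H(w)\Psi$ is a holomorphic function of the values of $m^\pm$, homogeneous of degree one. Since $Jp=0$ and $Ja=-ia$, Euler's identity gives
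$$D_wF=D_w^0F+J\big(i(p+a)F\big).$$

Let $\vartheta_R=\vartheta(R^{-1}\log\rho_0^2)$, where $\vartheta$ is smooth, compactly supported and equal to $1$ near $0$. Then $\vartheta_RF$ is regular and $J\vartheta_R=0$, so
$$\mathbb E[\vartheta_RD_w^0F]=-\mathbb E[F\,D_w\vartheta_R].$$
Here $F$ and $D_w^0F$ are $O(S)$. Also $D_w\log\rho_0^2$ is bounded, since (3.3) shows that it equals $p_0-p_1$. Letting $R\to\infty$ gives $\mathbb E[D_w^0F]=0$.

Finally, $X_w\log H(z)\to-wB'(w)$ as $z\to w$. Hence $D_w^0F=X_w\Psi-wB'(w)\Psi$. ∎

For $Y$ holomorphic off $\mathbb T$ and a Laurent polynomial $h$, define
$$(Y|h)=\frac1{2\pi i}\Big(\oint_{|z|=r}-\oint_{|z|=1/r}\Big)Y(z)h(z)\frac{dz}z,\qquad 0<r<1.$$
Let $\mathsf k=(M_--M_+)/S$, a signed measure of total variation at most $2$. Then $(B|h)=S\,\mathsf k(h)$. For a real trigonometric polynomial $t$ put
$$\Gamma_t=\exp\big(-i(\log\varepsilon H\,|\,t)\big)=\exp\Big(\frac1\pi\int t\xi\,d\theta\Big).$$

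Let $X_h$ be the pairing of $X_w$ with $h$ in the variable $w$, and take the $z$-contours farther from $\mathbb T$ than the $w$-contours. Pairing $\chi_w(z)$ with $t$ in $z$ gives $-t(w)$. Pairing it with $h$ in $w$ gives $0$. Therefore
$$X_h\Gamma_t=i(B|th)\,\Gamma_t,\qquad X_h\log S=-\tfrac12(B|h),\qquad X_h(B|h)=-\tfrac12(B|h)^2-\tfrac12(H^2|h^2).$$
For the last identity, note that $\chi_w(z)(B(z)-B(w))^2$ has no pole at $z=w$. It can thus be symmetrized using $\chi_w(z)+\chi_z(w)=-1$. It follows that
$$X_h\,\mathsf k(h)=-\frac{(H^2|h^2)}{2S}.$$
Integration by parts also gives $(-wB'|h)=-i(B|\partial_\theta h)$.

Now take $\Psi=\Gamma_t\,\mathsf k(h)^{n-1}$ in (5.1) and pair with $h$. For all $n\ge1$ we obtain
$$i\,\mathbb E\big[S\,\Gamma_t\,\mathsf k(h)^{n-1}\,\mathsf k(th-\partial_\theta h)\big]=\frac{n-1}2\,\mathbb E\big[S\,\Gamma_t\,\mathsf k(h)^{n-2}\,(H^2/S^2\,|\,h^2)\big]. \tag{5.2}$$

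Let $Y_n\subset\mathbb T^n$ be the closed set of points whose coordinates can be grouped in equal pairs. It is empty for odd $n$. For a bounded measurable function $\Gamma$ of $\xi$, let $\mathfrak M_n^\Gamma=\mathbb E[S\,\Gamma\,\mathsf k^{\otimes n}]$.

**Lemma 5.2.** *Every measure $\mathfrak M_n^\Gamma$ is supported on $Y_n$.*

*Proof.* We argue by induction on $n$, the case $n=0$ being trivial. Let $\mathcal D=\sum_{j=1}^n\big(t(\theta_j)-\partial_{\theta_j}\big)$. By polarization, (5.2) says that
$$\frac in\int\mathcal D\Phi\;d\mathfrak M_n^{\Gamma_t}=\frac{n-1}2\sum_{m\in\mathbb Z}\int\Phi_m\;d\mathfrak M_{n-2}^{\Gamma_t\,(H^2/S^2|e_m)} \tag{5.3}$$
for symmetric trigonometric polynomials $\Phi$. Here $\Phi(\theta,\theta,y)=\sum_m\Phi_m(y)e^{im\theta}$, and the right-hand side is zero for $n=1$.

The quantity $(H^2/S^2|e_m)$ is a function of $\xi$. It is $O(1+m^2)$, as one sees by taking $r=1-(|m|+2)^{-1}$. So (5.3) extends to all smooth symmetric $\Phi$.

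Assume $\int t\,d\theta\ne0$, and let $\Phi^\sharp$ be smooth, symmetric and zero on $Y_n$. On each orbit of the simultaneous rotation, $\mathcal D\Phi=\Phi^\sharp$ is a linear first-order equation with monodromy $\exp(n\int t\,d\theta)\neq1$. It has a unique periodic solution $\Phi$, which is smooth and symmetric. This solution vanishes on $Y_n$, because $Y_n$ is a union of orbits.

Then every $\Phi_m$ vanishes on $Y_{n-2}$, and the right-hand side of (5.3) is zero by induction. Thus $\int\Phi^\sharp\,d\mathfrak M_n^{\Gamma_t}=0$, and the symmetric measure $\mathfrak M_n^{\Gamma_t}$ is supported on $Y_n$.

By continuity this holds for every $t$. The linear span of the $\Gamma_t$ is an algebra that generates the $\sigma$-algebra of $\xi$. The monotone class theorem completes the induction. ∎

**Proof of part (b).** The quotient $\operatorname{Re}H(0)/S$ is a positive function of $\xi$. By Lemma 5.2, almost surely and for all $n$,
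$$\mathbb E_{\mathbb Q}\big[(\mathfrak m_--\mathfrak m_+)^{\otimes n}\,\big|\,\widehat H\big]=0\qquad\text{on }\mathbb T^n\setminus Y_n. \tag{5.4}$$
Condition on $\widehat H$. Then $\mathfrak m$ is fixed, and $\mathfrak m_--\mathfrak m_+=\epsilon\,\mathfrak m$ for a random function $\epsilon$ with $|\epsilon|\le1$.

If a Borel set $E$ contains no atom of $\mathfrak m$, the diagonal of $E\times E$ is null for $\mathfrak m\otimes\mathfrak m$. So (5.4) with $n=2$ gives $(\mathfrak m_--\mathfrak m_+)(E)=0$ almost surely. The continuous part of $\mathfrak m$ is therefore split equally.

Next we show that $M_-$ and $M_+$ almost surely have no common atom. At a common atom $\zeta$, both $1-s(r\zeta)$ and $1-f(r\zeta)$ are $O(1-r)$. Then $\zeta$ is an atom of the Herglotz measure of $(1+sf)/(1-sf)$, and $f(r\zeta)\to1$.

The rotation $\alpha\mapsto e^{it}\alpha$ leaves $sf$ unchanged and multiplies $f$ by $e^{it}$. For fixed $\alpha$, common atoms therefore occur for only countably many $t$. By rotation invariance they have probability zero.

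Hence $\epsilon=\pm1$ at the atoms of $\mathfrak m$. For distinct atoms $\zeta_1,\dots,\zeta_n$, equation (5.4) gives $\mathbb E_{\mathbb Q}[\epsilon(\zeta_1)\cdots\epsilon(\zeta_n)\,|\,\widehat H]=0$. The signs are thus independent and fair. ∎

## Appendix A. Proof of Lemma 3.1

Write $T_j=ZU_j$, with $Z(z)=\operatorname{diag}(z,1)$ and $U_j=\begin{pmatrix}1&-\bar\alpha_j\\-\alpha_j&1\end{pmatrix}$.

For an $N$-periodic sequence, $\Lambda(w)=\prod_{j=1}^N\gamma_j^-(w)$ is an eigenvalue of $T_N\cdots T_1$, and the other eigenvalue is $O(w^N)$. The discriminant formula [Si, §11.2] reads
$$\det(1-w\mathcal E^\dagger)=\operatorname{Tr}(T_{2N}\cdots T_1)-2w^NK^{(0)}.$$
Hence
$$\sum_{j=1}^N\log\big(1-\alpha_js_j(w)\big)=\log\Lambda(w)=-\sum_{m=1}^{N-1}\overline{K^{(m)}}\,\frac{w^m}m+O(w^N). \tag{A.1}$$

First-order perturbation theory gives $\delta\log\Lambda=\sum_j\operatorname{Tr}(\Pi_jU_j^{-1}\delta U_j)$. That is,
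$$\rho_j^2\,\partial_{\bar\alpha_j}\log\Lambda=-(b_j+\alpha_jq_j),\qquad \rho_j^2\,\partial_{\alpha_j}\log\Lambda=-(a_j+\bar\alpha_jp_j).$$
Thus $D_w=i\{\cdot,\log\Lambda(w)\}$ for small $w$. The first claim follows from (A.1) and (3.2).

Equation (3.3) is immediate for $J$. For $D_w$, drop the index $j$ and let $\Pi'=U\Pi U^{-1}$, with entries $p',a',b',q'$. Since $\Pi_{j+1}(w)=Z(w)\Pi'Z(w)^{-1}$,
$$Z(z)^{-1}L_{w,j+1}(z)Z(z)=\chi_w(z)\Pi'+\begin{pmatrix}0&0\\b'&-p'\end{pmatrix}.$$
The terms containing $\chi_w$ cancel in (3.3), and
$$Z^{-1}\big(L_{w,j+1}T_j-T_jL_{w,j}\big)=\begin{pmatrix}0&-(a+\bar\alpha p)\\b'+\alpha p'&\alpha a+p-\bar\alpha b'-p'\end{pmatrix}.$$
Use the second row of $\Pi'U=U\Pi$, together with $p+q=p'+q'=1$. The last row above becomes $(b+\alpha q,\,0)$, so the matrix equals $D_wU$. ∎

## Appendix B. Proof of Proposition 3.5

By (3.4), $A_X^-+A_X^+=\operatorname{Tr}L_X-X\log(1-sf)$. Since $\operatorname{Tr}L_w=\chi_w-p$, the second formula of the proposition follows. For the first we may assume that $g$ is real with mean zero.

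For $0<|z|<1$ put
$$u_0(z)=\mathbb E\log|\gamma_0^-/\gamma_0^+|,\qquad u_g(z)=\operatorname{Re}\mathbb E\big[A_g^--A_g^+\big](z),$$
and extend both by $u(z^*)=u(z)$. We show that they satisfy the same Robin condition on $\mathbb T$.

**Step 1: the function $u_0$.** Let $|\partial|^{-1}$ annihilate constants. The Euler–Lagrange equation for $\mu_{HT}$ is
$$\log\sigma+2V+|\partial|^{-1}\sigma=c,\qquad\int\sigma\,\frac{d\theta}{2\pi}=\beta. \tag{B.1}$$
Its linearization in $(\log\sigma,c)\in C(\mathbb T)\times\mathbb R$ is Fredholm of index zero. It is injective because $|\partial|^{-1}\ge0$. So $\sigma$ and $c$ depend smoothly on $(V,\beta)$.

Put $y=\partial_\beta\log\sigma$. Then
$$y+|\partial|^{-1}(\sigma y)=\partial_\beta c,\qquad (|\partial|+\sigma)y=1, \tag{B.2}$$
and $d\nu=\sigma y\,d\theta/2\pi$ by (1.2). The function $y$ is smooth. At its minimum $|\partial|y\le0$, so $y\geq1/\max\sigma>0$.

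Differentiate (B.1) along $V+tg'$, for any real trigonometric polynomial $g'$, and integrate against $\nu$. By (B.2) this gives $\partial_tc=2\int g'\,d\nu$. By (3.1), $F_{AL}-c$ does not depend on $V$. At $V=0$ both terms equal $\log\beta$ up to constants. Hence $\ell=\partial_\beta c$, as in [Sp].

Taking determinants in $T_0\psi_0^\pm=\gamma_0^\pm\psi_1^\pm$ gives $\mathbb E\log|\gamma_0^-\gamma_0^+|=\log|z|-\ell$. By (A.1), $\mathbb E\log\gamma_0^-=\int\log(1-z\bar\zeta)\,d\nu$. Thus, for $|z|<1$,
$$u_0(z)=\ell+2\int\log|1-z\bar\zeta|\,d\nu(\zeta)-\log|z|.$$
By (B.2), $u_0$ is continuous across $\mathbb T$ and equals $y>0$ there. On $\mathbb C\setminus\{0\}$ it satisfies
$$\Delta u_0=2\sigma u_0\,d\theta, \tag{B.3}$$
where $d\theta$ is arc length on $\mathbb T$.

**Step 2: $|u_0+xu_g|$ is subharmonic for every real $x$.** We use the subharmonicity of Lyapunov exponents [CS], in a space-time direction. Along the flow of $X=xD_g$, solve $\dot W_t=L_{X,k}(z)W_t$ with $W_0=I$. Put $R_k=W_kT_{k-1}\cdots T_0$, where the $T_j$ are taken at time zero, and define
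$$n_k(z)=\frac1k\,\mathbb E\log\frac{\|R_k(z)\|^2}{|\det R_k(z)|}.$$

The matrix $R_k$ is holomorphic and invertible on $\mathbb C\setminus\{0\}$, so $n_k$ is subharmonic there. It is nonnegative, and it is locally bounded uniformly in $k$ because $\ell<\infty$. The symmetries of $T_j$ and $L_X$ give $n_k(z^*)=n_k(z)$.

Let $0<|z|<1$. By (3.4), $R_k$ maps $\psi_0^\pm$ to $\psi_k^\pm\circ\Phi_k^X$ multiplied by
$$\prod_{j=0}^{k-1}\gamma_j^\pm\cdot\exp\int_0^kA_X^\pm\circ\tau^k\circ\Phi_t^X\,dt.$$
The matrix $(\psi^-,\psi^+)$ and its inverse are bounded uniformly in $\alpha$. The ergodic theorem and (3.5) therefore give $n_k\to|u_0+xu_g|$ off $\mathbb T$, and hence in $L^1_{\rm loc}$. The limit is locally bounded and agrees almost everywhere with a subharmonic function.

**Step 3: the boundary condition.** By Step 2, $u_g$ is bounded near $\mathbb T$. For small $x>0$, both functions $u_0\pm xu_g$ are then positive near $\mathbb T$, so both have subharmonic representatives. These representatives are upper semicontinuous, and their sum is the continuous function $2u_0$. Hence both are continuous, and $u_g$ extends continuously across $\mathbb T$.

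Consider a small disc centered on $\mathbb T$ on which $x_1<u_g/u_0<x_2$, with $x_1,x_2\neq0$. By Step 2, $u_g-x_1u_0$ and $x_2u_0-u_g$ are subharmonic there, so
$$x_1\Delta u_0\le\Delta u_g\le x_2\Delta u_0.$$
Shrinking the discs and using (B.3), we find
$$\Delta u_g=\frac{u_g}{u_0}\,\Delta u_0=2\sigma u_g\,d\theta. \tag{B.4}$$

Finally, $\Pi(w)\psi^-(w)=\psi^-(w)$ and $\Pi(w)\psi^+(w)=0$. So $A_w^--A_w^+-\chi_w$ has no pole at $z=w$, and $g-\mathbb E[A_g^--A_g^+]$ is holomorphic in $\mathbb D$. Its real part has the continuous boundary value $y_g=g-u_g$, and consequently $\Delta u_g=2|\partial|y_g\,d\theta$.

By (B.4), $|\partial|y_g=\sigma(g-y_g)$, that is, $y_g=\mathcal G(\sigma g)$. The Schwarz integral formula now gives the first identity of the proposition. ∎
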